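# Polynomial-Size Bayesian Nets that Perform Well on Sparse Markov Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Turning a Markov network into a Bayesian net (BN) normally requires triangulation, and hence exponentially large tables. We show that this cost disappears when a BN is judged by its squared error over a distribution of queries. Let $p$ be a distribution on $N$ binary variables with $O(N)$ factors of bounded arity. For every fixed $\epsilon$, and every distribution over queries with boundedly many consequent variables and arbitrary evidence, some polynomial-size BN *on the same variables* has error at most $\epsilon$. If $p$ has bounded degree and its conditional probabilities are bounded away from zero, such a BN can be learned from tuples, structure included, in time $\mathrm{poly}(N)\,2^{O(1/\epsilon)}$. The learned BN has in-degree $O(\log N+1/\epsilon)$ and expected error at most $\epsilon$ on every fixed query. The term $1/\epsilon$ is necessary. For some such $p$, likelihood-optimal tables have error bounded away from zero on every structure of subexponential size.

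## 1 INTRODUCTION

Greiner, Grove and Schuurmans [GGS97] proposed scoring a Bayesian net by the accuracy of its answers, averaged over the queries it will be asked. They studied how to fill in the conditional probability tables (CP-tables) of a given structure, and found this harder than maximizing likelihood. They also showed, with a three-node example, that a net with the wrong structure and the wrong tables can answer its queries perfectly. They left open how to learn the structure, and when likelihood is an adequate substitute for performance.

This paper shows that their example reflects a general phenomenon. Consider an Ising model on a $\sqrt N\times\sqrt N$ grid. The standard conversion to a BN triangulates the grid, and gives some node at least $\sqrt N$ parents. On other bounded-degree graphs, even a rough approximation of the joint distribution needs $\Omega(N)$ parents (Section 4). The difficulty is that a BN must normalize its factors locally. An answer $B(\mathbf x\mid\mathbf y)$, however, ignores all probability mass that is inconsistent with $\mathbf y$. A BN can therefore normalize by sending unwanted mass to assignments that the evidence will probably rule out. We show how to arrange this for any query distribution, without adding variables or values.

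Section 2 gives the definitions. Section 3 proves the two main results, both for binary variables.

- **Representation (Theorem 6).** Let $p$ have $O(N)$ factors of bounded arity; zeros and high-degree variables are allowed. For any distribution over queries with boundedly many consequent variables, and any fixed error, in-degree $O(\log N)$ suffices.
- **Learning (Theorem 8).** Let $p$ have bounded degree and conditional probabilities bounded away from zero. For any fixed expected error, a BN can be learned in polynomial time. The learner needs no variable ordering, no faithfulness assumption and no bound on treewidth. The evidence may be exponentially improbable.

Section 4 proves unconditional lower bounds. They show that likelihood can require exponentially larger nets than performance does.

**Related Results:** Sparse BNs can be learned from polynomially many tuples by exponential search [CDKS17, BCGM24]. Finding the smallest exact structure is NP-hard even with unlimited data [CMH03]. Polynomial-time algorithms are known under restrictions such as trees [CL68], bounded treewidth [NB04] or faithfulness [SGS00].

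The closest result to Theorem 8 is that of Abbeel, Koller and Ng [AKN06]. They learn essentially the same class of distributions in polynomial time, but return a factor graph, which they note may have no compact BN. We use a step of this kind and supply the conversion. To our knowledge, no earlier polynomial-time learner for this class returns a BN with a guarantee of accuracy.

Work on performance criteria has largely concerned classification [GD04, GSSZ05], or small marginals of tree Ising models [BK20, BBK21]. Roos et al. [RWG+05] show that, under a graphical condition, BN classifiers express the same conditionals as logistic regression. That result concerns one query form with complete evidence. Lin et al. [LJL+21] separate locally from globally normalized models under complexity assumptions, when the model must reproduce the distribution.

Simulating an undirected factor by an *additional*, always observed child is classical [Pea88, KF09], as is treating lost mass as a failure state [Cus01]. Our queries never observe such a child. We also borrow the use of a random object that is correct on each input with high probability [Raz87], and a form of the shifting argument [Bak94].

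## 2 FRAMEWORK

Let $\mathcal V=\{Z_1,\dots,Z_N\}$, $N\ge2$, be binary variables with distribution $p$. We write $z_U$ for the restriction of an assignment $z$ to $U\subseteq\mathcal V$. A *net* is a BN on exactly these variables, with full CP-tables. A net of in-degree $d$ has at most $N2^d$ parameters.

A *query* $q=(\mathbf x;\mathbf y)$ asks for $p(\mathbf X=\mathbf x\mid\mathbf Y=\mathbf y)$. The *consequent* $\mathbf X$ and the *evidence* $\mathbf Y$ are disjoint, and $p(\mathbf y)>0$. Following [GGS97], for a distribution $sq$ over queries we put

$$\ell(B,q)=[B(\mathbf x\mid\mathbf y)-p(\mathbf x\mid\mathbf y)]^2,\qquad \mathrm{err}_{sq}(B)=\sum_q sq(q)\,\ell(B,q).$$

We charge $\ell(B,q)=1$ if $B(\mathbf y)=0$. No relation between $sq$ and $p$ is assumed.

A random net is *$\epsilon$-accurate* on a set of queries if $\mathbb E\,\ell(B,q)\le\epsilon$ for each $q$ in the set. For every fixed $sq$ on that set we then have $\mathbb E\,\mathrm{err}_{sq}(B)\le\epsilon$, so some realization has error at most $\epsilon$. Throughout, $0<\epsilon<1/2$ and $\Delta\ge1$ is an integer.

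We use two classes of distributions.

- $p$ is **$\Delta$-sparse** if it is proportional to a product of at most $\Delta N$ nonnegative factors, each on at most $\Delta$ variables. This includes all BNs of bounded in-degree and all Markov networks of bounded degree.
- $p$ is **$(\Delta,\gamma)$-regular** if it is positive, each variable has a Markov blanket of at most $\Delta$ variables, and always $p(z_i\mid z_{\mathcal V\setminus i})\ge\gamma$. This includes all BNs with bounded in-degree and out-degree whose entries are bounded away from zero.

Under a regular distribution, an event that fixes $k$ variables has probability between $\gamma^k$ and $(1-\gamma)^k$.

For a product of factors $w$, two variables are *neighbors* if they share a factor, and $w(\cdot\mid\cdot)$ refers to the normalized distribution. If $U$ is an independent set of this graph, then $w^{-U}=\sum_{z_U}w$ is again a product of factors. It keeps the factors that avoid $U$, and has one new factor on the neighbors of each $i\in U$. Moreover,

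$$w(z)=w^{-U}(z)\prod_{i\in U}w(z_i\mid z_{\mathrm{nbr}(i)}),\tag{1}$$

where undefined conditionals may be chosen arbitrarily.

## 3 BUILDING ACCURATE BAYESIAN NETS

Subsection 3.1 explains the idea when extra variables are allowed. Subsection 3.2 shows how to do without them. Subsections 3.3 and 3.4 then prove the representation and learning theorems.

### 3.1 LETTING THE EVIDENCE CHOOSE A MODEL

Frequency counts are accurate when the evidence occurs often in a sample, and give no answer when it never occurs. They mislead only in between, and a random sample size makes that case unlikely.

**Lemma 1** *Fix integers $T_0,J\ge1$. Let $T=2^jT_0$, with $j$ uniform in $\{1,\dots,J\}$, and let $\hat p$ be the empirical distribution of $T$ tuples from $p$. For every query,*

$$\mathbb E\big[\mathbf 1\{\hat p(\mathbf y)>0\}\,\ell(\hat p,q)\big]\le 2/J.$$

**Proof:** Fix $T$, put $a=Tp(\mathbf y)$, and let $n$ tuples match $\mathbf y$. Given $n\ge1$, the mean squared error is at most $1/(4n)$. Since $n$ is binomial, $\mathbb E\,n=a$ and $\mathbb E[1/(n+1)]\le1/a$. The expectation for this $T$ is therefore at most $\frac14\min(a,2/a)$. As $a$ runs through a doubling sequence, these bounds sum to less than 2. ∎

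**Observation 2** *Let $p$ be proportional to a product of $F$ factors of arity at most $\Delta$. With $N+F+O(1/\epsilon)$ extra variables, there is a random BN of in-degree $\Delta+O(1/\epsilon)$ that is $\epsilon$-accurate on all queries.*

**Proof:** Scale the factors into $[0,1]$. Draw a uniform copy $Z'$ of the variables. Use a chain of flags, one per factor, to accept $Z'$ with probability proportional to $p(Z')$. On acceptance, output $Z'$. Otherwise output a random one of the $T$ tuples of Lemma 1, taking $T_0=1$ and $J=\lceil3/\epsilon\rceil$, and using at most $J$ index bits.

The output has distribution $(1-\eta)\hat p+\eta p$, and we may make $\eta>0$ as small as we like. If $\hat p(\mathbf y)=0$, the answer is exact. Otherwise it tends to $\hat p(\mathbf x\mid\mathbf y)$ as $\eta\to0$, and Lemma 1 applies. ∎

Without extra variables there is no room for the copy, the flags or the index. Every variable might be observed, with any value. The choice among mixture components must therefore be encoded in the real variables.

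**Lemma 3** *Suppose $m$ nets of in-degree at most $d$ share a topological order that begins with a set $K$, and their marginals on $K$ have disjoint supports. Then every mixture of them is a net of in-degree at most $|K|+md$.*

**Proof:** Use a complete structure on $K$. The value $z_K$ identifies the component. Each later variable takes as parents $K$ and its parents in all the components, and uses the table of the identified component. ∎

### 3.2 REJECTION WITHOUT EXTRA VARIABLES

Fix a *default* assignment $r$, which will later be uniformly random. A block of variables signals rejection by taking its default value. If the block has logarithmic size, a genuine assignment rarely does this by accident.

**Lemma 4** *Let $W,H_1,\dots,H_m$ be disjoint sets of variables, with $m\ge1$ and each block $H_j$ nonempty. Let $w=\prod_j\phi_j$ be nonzero, where $\phi_j\ge0$ has scope $S_j\subseteq W\cup H_1\cup\dots\cup H_j$. Any BN on $W$ that is uniform on a set $\mathcal W$ of assignments extends to a BN $B$ on $W\cup H_1\cup\dots\cup H_m$ with these properties:*

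1. *The parents of a variable in $H_j$ lie in $H_{j-1}\cup H_j\cup S_j$, where $H_0=\emptyset$.*
2. *For a constant $c>0$ and every $z$ with $z_{H_m}\ne r_{H_m}$,*

$$B(z)=c\,w(z)\,\mathbf 1\{z_W\in\mathcal W,\ z_{H_j}\neq r_{H_j}\text{ for all }j\}.$$

**Proof:** Scale each $\phi_j$ into $[0,1]$, and generate the blocks in order. If $j>1$ and $H_{j-1}$ has its default value, give $H_j$ its default value. Otherwise give each non-default value of $H_j$ probability $2^{-|H_j|}\phi_j(z)$, and give the remaining probability to the default. The chain rule splits this step into CP-tables with the stated parents.

If the last block is not at its default, then no block is. Multiplying the probabilities gives the formula. ∎

Call an outcome *accepted* if its last block is not at its default. Sparse evidence will usually miss that block. We therefore broadcast a rejection to a large *display set* $M$.

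**Lemma 5** *Let $M$ be an independent set for a nonzero product of factors $w$. Partition $\mathcal V\setminus M$ into $W,H_1,\dots,H_m$, and group the factors of $w^{-M}$ as in Lemma 4. Let $K\subseteq W$, and let $\mathcal K$ be a proper subset of the assignments to $K$. Put*

$$G=\{z:\ z_K\notin\mathcal K,\ \ z_{H_j}\ne r_{H_j}\text{ for all }j\}.$$

*There is a net $L$ with $L(Z_K\in\mathcal K)=0$ and a constant $c>0$ such that*

$$L(z)=c\,w(z)\,\mathbf 1\{z\in G\}\qquad\text{whenever }z_M\ne r_M.$$

*In $L$, the set $K$ is complete, the rest of $W$ has no parents, and the blocks have the parents given in Lemma 4. Each $i\in M$ has parents $H_m\cup\mathrm{nbr}(i)$.*

**Proof:** Apply Lemma 4 to $w^{-M}$ with $\mathcal W=\{z_W:z_K\notin\mathcal K\}$. On acceptance, draw each $i\in M$ from $w(z_i\mid z_{\mathrm{nbr}(i)})$. Otherwise set $z_M=r_M$. The formula follows from (1). ∎

Say that $\mathbf y$ *conflicts on* $M$ if it differs from $r$ at some variable of $\mathbf Y\cap M$. In that case $L(\mathbf x\mid\mathbf y)=w(\mathbf x\mid\mathbf y,G)$, provided $w(\mathbf y,G)>0$. Conditioning on $G$ costs little, because

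$$|p(\mathbf x\mid\mathbf y,G)-p(\mathbf x\mid\mathbf y)|\le p(G^c\mid\mathbf y).\tag{2}$$

If $p(\mathbf y,G)=0$, the right side is 1, which covers our charge for an undefined answer.

### 3.3 SPARSE DISTRIBUTIONS

**Theorem 6** *For every $\Delta$-sparse $p$ there is a random net of in-degree at most*

$$\Delta^{O(1)}\,2^{O(1/\epsilon)}\log N$$

*that is $\epsilon$-accurate on all queries with at most $\Delta$ consequent variables. Hence, for fixed $\Delta$ and $\epsilon$, every distribution $sq$ over such queries has a net of size polynomial in $N$ with $\mathrm{err}_{sq}\le\epsilon$.*

The proof mixes three nets. Lemma 5 handles evidence that meets a large independent set in many places. If the evidence is long but largely avoids that set, part of the set can serve as workspace. If the evidence is short, we store the answers.

**Proof:** *Parameters.* The degrees sum to at most $\Delta^3N$, so at least half of the variables have degree at most $2\Delta^3$. Among these, greedily choose an independent set $I$ with $|I|\ge N/(6\Delta^3)$. Put

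$$\theta=\epsilon/4,\qquad J=\lceil18/\theta\rceil,\qquad \Lambda=36\Delta^42^J,$$

$$k=\lceil\Lambda\ln(1/\theta)\rceil,\qquad b=\lceil(k+\Delta)\log_2(N+1)\rceil.$$

Then $(N+2)2^{-b}\le\theta$. If $N\le\Lambda b$, a complete net represents $p$ within the claimed bound. Otherwise let $s=2^j\lfloor N/\Lambda\rfloor$, with $j$ uniform in $\{1,\dots,J\}$. We have

$$\max(b,\,N/\Lambda)\le s\le|I|/(6\Delta).$$

Choose a uniform $s$-subset $D$ of $\mathcal V$. Then choose disjoint subsets $K,C,H,H',M$ of $I\setminus D$ uniformly, with $|K|=b$ and the other four of size $s$. Let $S$ be the union of these five sets, and let $R=\mathcal V\setminus(S\cup D)$. By symmetry, given $s$, each of $S$ and $M$ is a uniform subset of $I$ of its size.

Split $H$ and $H'$ into blocks of sizes between $b$ and $2b$. Choose $r$ uniformly and independently, and let $r^*$ be $r_K$ with its first bit flipped.

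*The three nets.* All three use the order $K,C,R,H,D,H',M$.

- **$B_1$.** By Carathéodory's theorem, some distribution on $R$ with at most $(N+1)^{k+\Delta}\le2^b$ support points agrees with $p$ on every set of at most $k+\Delta$ variables of $R$. Use $b$ variables of $C$ to draw the index of a support point, and set $R$ to that point. All other variables take their defaults.

- **$B_2$.** Set $z_K=r^*$, and draw $C$ and $R$ uniformly. Identify $C$ with $D$ by a bijection. Apply Lemma 4 to $p^{-S}$, with $C$ standing in for $D$, using the blocks of $H$. On acceptance, $D$ copies $C$; otherwise $z_D=r_D$. The sets $H'$ and $M$ take their defaults. Summing out $S$ gives, for some $c'>0$,

$$B_2(z_R,z_D)=c'\,p(z_R,z_D)\qquad\text{whenever }z_D\ne r_D.\tag{3}$$

- **$B_3$.** Apply Lemma 5 to $p$, with display set $M$, the blocks of $H'$, and $\mathcal K=\{r_K,r^*\}$.

The in-degree of $B_1$ is at most $b$. Both $p^{-S}$ and $p^{-M}$ have at most $(\Delta+1)N$ factors, of arity at most $2\Delta^3$. In $B_3$, a factor that meets $H'$ contains just one variable of $H'$, because $I$ is independent. Assign it to that variable's block. Such factors contribute $O(\Delta^3b)$ parents per block.

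In both $B_2$ and $B_3$, spread all other factors evenly over the blocks. There are at least $s/(2b)$ blocks, so each receives $O(\Delta\Lambda b)$ factors. Both nets thus have in-degree $O(\Delta^4\Lambda b)$.

Let $B$ mix $B_1,B_2,B_3$ with weights proportional to $1,\eta,\eta^2$. Their supports on $K$ are disjoint, so Lemma 3 gives the claimed in-degree. As $\eta\to0$, the answer of $B$ tends to that of the first $B_i$ with $B_i(\mathbf y)>0$. There are finitely many queries, so we can choose $\eta>0$ to make every loss within $\theta$ of its limit.

*Accuracy.* Fix a query. There are three favorable cases.

1. $\mathbf y$ conflicts on $M$. Then $B_1(\mathbf y)=B_2(\mathbf y)=0$. By Lemma 5 and (2), the loss is at most $p(G^c\mid\mathbf y)$.
2. $\mathbf X\cup\mathbf Y$ avoids $S$, and $\mathbf y$ conflicts on $D$. Then $B_1(\mathbf y)=0$, and $B_2$ answers exactly, by (3).
3. $\mathbf X\cup\mathbf Y\subseteq R$ and $|\mathbf Y|\le k$. Then $B_1$ answers exactly.

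If none of these holds, one of the following events occurs. Here $a=s|\mathbf Y|/N$ and $a'=s|\mathbf Y\cap I|/|I|$.

| Event | Bound given $s$ | Bound averaged over $s$ |
|---|---|---|
| $\mathbf X$ meets $S\cup D$ | $6\Delta s/\lvert I\rvert$ | $2/J$ |
| $\mathbf Y$ meets $S$, with no conflict on $M$ | $\min(5a',e^{-a'/2})$ | $12/J$ |
| $\mathbf Y$ meets $D$, with no conflict on $D$ | $\min(a,e^{-a/2})$ | $4/J$ |
| $\mathbf Y$ misses $D$, and $\lvert\mathbf Y\rvert>k$ | $e^{-k/\Lambda}$ | $\theta$ |

The linear bounds are union bounds. The probability of no conflict on $D$ is

$$\mathbb E\,2^{-|\mathbf Y\cap D|}\le\big(1-|\mathbf Y|/(2N)\big)^s\le e^{-a/2}.$$

This uses the fact that a convex function of a sample sum has no larger mean without replacement than with replacement [Hoe63, Theorem 4]. The same argument applies to $M$. The last row uses $\Pr[\mathbf Y\cap D=\emptyset]\le e^{-a}$. For the averages, note that the terms $a\le1$ of a doubling sequence sum to at most 2, and that $e^{-a/2}$ sums to less than 2 over the other terms.

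The four events therefore have total probability at most $18/J+\theta\le2\theta$. Each fixed $z$ lies outside $G$ with probability at most $(N+2)2^{-b}$, so $\mathbb E\,p(G^c\mid\mathbf y)\le\theta$. Adding the $\theta$ lost in choosing $\eta$ gives $\mathbb E\,\ell(B,q)\le4\theta=\epsilon$. ∎

The sparse model need not be the true distribution.

**Corollary 7** *Let $p$ be arbitrary, let $p'$ be $\Delta$-sparse, and let $sq$ range over queries with at most $\Delta$ consequent variables. Some net $B$ with the in-degree of Theorem 6 has $\mathrm{err}_{sq}(B)\le\mathrm{err}_{sq}(p')+2\sqrt\epsilon$.*

**Proof:** Apply Theorem 6 to $p'$. If $p'(\mathbf y)=0$, then $p'$ already has loss 1. Otherwise $\ell(B,q)-\ell(p',q)$ is at most twice the square root of the loss of $B$ relative to $p'$. Take expectations and use Jensen's inequality. ∎

### 3.4 LEARNING THE STRUCTURE AND THE CP-TABLES

Theorem 6 is an existence statement. For regular distributions we obtain a smaller net, and an algorithm.

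**Theorem 8** *Fix $\Delta$ and $\gamma>0$. There are randomized algorithms that receive only $\epsilon$ and independent tuples from an unknown $(\Delta,\gamma)$-regular $p$, and do the following.*

*(a) In time $\mathrm{poly}(N)\,2^{O(1/\epsilon)}$, return a net of in-degree $O(\log N+1/\epsilon)$ that is $\epsilon$-accurate on all queries.*

*(b) In time $\mathrm{poly}(N/\epsilon)$, return a net of in-degree $O(\log(N/\epsilon))$ that is $\epsilon$-accurate on all queries with at least $k$ evidence variables, where $k=O(\log(1/\epsilon))$.*

*Expectations are over the tuples and the algorithm's coins. Constants and exponents depend on $\Delta$ and $\gamma$.*

Here the consequent may have any size. The first step learns an undirected model. This step is known in substance [AKN06, BMS08]; we prove the pointwise form that we need.

**Lemma 9** *Given tuples from a $(\Delta,\gamma)$-regular $p$, one can compute in time $\mathrm{poly}(N/\theta)$ a positive product of factors $w$, of degree at most $\Delta$, with this property. With probability at least $1-\theta$, all events $E,E'$ with $E'\neq\emptyset$ satisfy $|w(E\mid E')-p(E\mid E')|\le\theta$.*

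**Proof:** For $i\notin S$ put

$$\lambda_i(z_S)=\tfrac12\ln\frac{p(Z_i=0\mid z_S)}{p(Z_i=1\mid z_S)},$$

and let $\sigma=\theta/(48N2^\Delta)$. Events on at most $2\Delta+1$ variables have probability at least $\gamma^{2\Delta+1}$. Hence, with probability $1-\theta$, a sample of $O(\sigma^{-2}\log(N/\theta))$ tuples gives estimates $\hat\lambda_i(z_S)$ within $\sigma$ for all $|S|\le2\Delta$. Assume this happens.

For each $i$, search for a set $S_i$ of at most $\Delta$ variables such that

$$|\hat\lambda_i(z_{S_i})-\hat\lambda_i(z_{S_i\cup S'})|\le2\sigma\quad\text{for all } z\text{ and all }S'\not\ni i\text{ with }|S'|\le\Delta.$$

The true blanket passes this test. Taking $S'$ to be the true blanket shows that, for any passing set, $\hat\lambda_i(z_{S_i})$ is within $3\sigma$ of $\lambda_i(z_{\mathcal V\setminus i})$. (If an estimate is undefined or a search fails, return $w=1$.)

Expand $\ln p=\sum_Uc_U\chi_U$, where $\chi_U(z)=(-1)^{\sum_{i\in U}z_i}$. Then $\lambda_i(z_{\mathcal V\setminus i})=\sum_{U\ni i}c_U\chi_{U\setminus i}(z)$. So the coefficient $\hat c_{U,i}$ of $\chi_{U\setminus i}$ in $\hat\lambda_i(z_{S_i})$ is within $3\sigma$ of $c_U$.

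Consider a nonempty $U$. If $U\setminus i\subseteq S_i$ for every $i\in U$, let $\hat c_U$ be any one of these coefficients. Otherwise one of them is zero, and we put $\hat c_U=0$. In both cases $|\hat c_U-c_U|\le3\sigma$.

The product $w=\prod_{U\neq\emptyset}\exp(\hat c_U\chi_U)$ has degree at most $\Delta$. At most $2N2^\Delta$ nonempty sets have $c_U\ne0$ or $\hat c_U\ne0$, so $\ln w-\ln p$ is within $\theta/8$ of a constant. Round the factors to rationals while keeping it within $\theta/4$. Conditional probabilities then differ by at most $e^{\theta/2}-1\le\theta$. ∎

**Proof of Theorem 8:** Put

$$\theta=\epsilon/9,\quad J=\lceil1/\theta\rceil,\quad k=\lceil6(\Delta+1)^3\ln(1/\theta)\rceil,\quad T_0=\lceil\gamma^{-k}\ln(1/\theta)\rceil.$$

Let $b$ be the least integer with $\max\{N,(2^JT_0)^2\}(1-\gamma)^b\le\theta$. Then $b=O(\log N+1/\epsilon)$. Also $2^{-b}\le(1-\gamma)^b$, since $\gamma\le1/2$. The algorithm for (a) is as follows.

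1. Compute $w$ by Lemma 9.
2. Mark each variable independently with probability $1/(\Delta+1)$. Let $M$ be the set of marked variables that have no marked neighbor in $w$. Choose $r$ uniformly.
3. If $|\mathcal V\setminus M|<2b$, return the exact net for $w$ given by (1), with a complete structure on $\mathcal V\setminus M$. Otherwise split $\mathcal V\setminus M$ into a set $K$ of size $b$ and blocks of sizes between $b$ and $2b$.
4. Draw $T$ fresh tuples as in Lemma 1, with empirical distribution $\hat p$. If two of them agree on $K$, return the uniform net. Otherwise let $\mathcal K$ be the set of their restrictions to $K$. Note that $|\mathcal K|=T<2^b$.
5. Build $L$ from $w$ by Lemma 5, with $W=K$. Assign each factor of $w^{-M}$ to the last block it meets, or to the first block if it meets none.
6. Return $B=(1-\eta)\hat p+\eta L$, with $\eta=\theta/(2T)$.

*Size and time.* Under $\hat p$, the value $z_K$ determines the whole tuple. So $\hat p$ is a net in which $K$ is complete and every other variable has parents $K$. In $L$, the factors assigned to a block involve only $K$ and variables within distance two of the block. By Lemma 3, $B$ has in-degree $O(\Delta^2b)$. Its tables can be computed by enumeration in time $\mathrm{poly}(N)\,2^{O(b)}$.

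*Conflicts.* Fix a query and condition on $w$. A variable of $\mathbf Y$ lies in $M$ and disagrees with $r$ with probability at least

$$\frac1{2(\Delta+1)}\Big(1-\frac1{\Delta+1}\Big)^\Delta\ge\frac1{6(\Delta+1)}.$$

We can choose at least $|\mathbf Y|/(\Delta^2+1)$ variables of $\mathbf Y$ at pairwise distance at least three, and for these the events are independent. So if $|\mathbf Y|\ge k$, then $\mathbf y$ conflicts on $M$ except with probability $\theta$. If $|\mathbf Y|<k$, then $p(\mathbf y)\ge\gamma^k$, so $\hat p(\mathbf y)>0$ except with probability $\theta$.

*Accuracy.* Each of the following events has probability at most $\theta$:

- Lemma 9 fails.
- Two tuples agree on $K$. This has probability at most $T^2(1-\gamma)^b$.
- $\hat p(\mathbf y)=0$, and $\mathbf y$ does not conflict on $M$.

Suppose none occurs. A return at step 3 has loss at most $\theta$. Otherwise there are two cases.

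If $\hat p(\mathbf y)>0$, then $\hat p(\mathbf y)\ge1/T$, so $L$ has posterior weight at most $\theta$ given $\mathbf y$. Thus $\ell(B,q)\le\ell(\hat p,q)+2\theta$.

If $\hat p(\mathbf y)=0$, then $B$ answers as $L$ does. Lemma 5, Lemma 9 and (2) give $\ell(B,q)\le\theta+p(G^c\mid\mathbf y)$.

The sets $K$ and $H_j$ are independent of $r$ and of the fresh tuples. So each fixed $z$ lies outside $G$ with probability at most $N2^{-b}+2^JT_0(1-\gamma)^b\le2\theta$. Combining these bounds with Lemma 1,

$$\mathbb E\,\ell(B,q)\le3\theta+2\theta+2/J+2\theta\le9\theta=\epsilon.$$

For (b), take $b=\lceil\log_2(N/\theta)\rceil$, omit step 4, put $\mathcal K=\emptyset$, and return $L$ at step 6. When $|\mathbf Y|\ge k$, the same analysis gives expected loss at most $4\theta$. ∎

## 4 COULD LIKELIHOOD DO AS WELL?

One might suspect that sparse distributions are simply close to small nets, so that ordinary fitting would also work. This section shows otherwise.

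For a given structure, the *frequency tables* are the true conditionals $p(z_i\mid z_{\mathrm{pa}(i)})$. They are the large-sample limit of the observed frequency estimates, and they minimize KL divergence. For an ordering of the variables, the *chain distribution* draws $i$ uniformly and $z$ from $p$, and asks for $p(Z_i=1\mid z_{<i})$.

**Theorem 10** *There are constants $c,\gamma>0$ such that, for all large $N$, some distribution $p$ is both $9$-sparse and $(72,\gamma)$-regular, and has a distribution $sq_0$ over queries on at most nine variables, for which the following holds. Let $B$ be any net of in-degree at most $cN$.*

*(a) $\mathrm{KL}(p\,\|\,B)\ge cN$, and the total variation distance between $p$ and $B$ is at least $1/5$.*

*(b) If $B$ has frequency tables, then $\mathrm{err}_{sq_0}(B)\ge c$.*

*(c) $B$ has error at least $c$ on the chain distribution of its own topological order.*

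*(d) $B$ has error at least $c/N$ on the chain distribution of every order.*

Part (b) gives an exponential separation. For a small fixed error on $sq_0$, frequency tables need $2^{\Omega(N)}$ parameters on the best structure, whereas Theorem 8 learns a net of polynomial size.

Part (c) shows that no single small net serves all query distributions. A small net must either depend on $sq$ or be random.

Part (d), with $\epsilon=c/(2N)$, forces in-degree $\Omega(1/\epsilon)$ while $\log N=O(\log(1/\epsilon))$. So the term $1/\epsilon$ in Theorem 8(a) cannot be replaced by $o(1/\epsilon)$.

**The distribution.** We use a standard fact about random regular graphs [HLW06, Section 4.6]. For some $\alpha\in(0,1)$ and all large $N$, there is an 8-regular bipartite graph with $N$ vertices per side in which each set $F$ of at most $\alpha N$ left vertices has at least $6|F|$ neighbors. Counting edges, as in [SS96], at least $4|F|$ of these have exactly one neighbor in $F$.

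Let $A_0$ be the biadjacency matrix of this graph, over $\mathbb F_2$. The polynomial $\det(A_0+\mathrm{diag}(t))$ is multilinear, and $t_1\cdots t_N$ has coefficient 1. It is therefore nonzero at some $t\in\mathbb F_2^N$. Let $A$ be the resulting invertible matrix. Its rows and columns have at most nine ones. Only one entry per row has changed, so:

> (∗) For every set $F$ of at most $\alpha N$ rows, at least $2|F|$ columns have exactly one 1 in those rows.

Let $h$ be binary entropy in bits, and fix $\nu\in(0,1/6)$ with $h(3\nu)\le\alpha/30$. Define $p$ by letting $AZ$ have independent Bernoulli($\nu$) coordinates. There is one factor per row, so $p$ is 9-sparse and $(72,\gamma)$-regular with $\gamma=\nu^9/2$. Its entropy is $h(\nu)N\le\alpha N/30$. The set

$$\mathcal A=\{z: Az\text{ has at most }3\nu N\text{ ones}\}$$

has at most $2^{\alpha N/30}$ elements, and $p(\mathcal A)\to1$.

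**Lemma 11** *For small enough $c$ and large $N$, every structure of in-degree at most $cN$ has at least $\alpha N/3$ "free" variables, for which $p(z_i\mid z_{\mathrm{pa}(i)})\in[0.4,0.6]$ at all $z$.*

**Proof:** Let $P$ consist of the first $\lfloor\alpha N\rfloor$ variables in a topological order. Call a set of rows *short* if it has at most $\alpha N/2$ members and its sum is supported in $P$.

We claim that the union of all short sets has at most $|P|/2$ rows. Add the short sets one at a time. If the claim holds before an addition, the new union has at most $\alpha N$ rows. A column with exactly one 1 in this union has exactly one 1 in some short set, so it lies in $P$. By (∗), the claim still holds.

The sums of short sets therefore span a space of dimension at most $|P|/2$. Vectors with different last nonzero coordinates are linearly independent. So at least $|P|/2\ge\alpha N/3$ variables $i\in P$ are not the last nonzero coordinate of any such sum.

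Take such an $i$, and any $U\subseteq\mathrm{pa}(i)$. The indicator vector of $U\cup\{i\}$ is the sum of a unique set $F$ of rows, and $|F|>\alpha N/2$. Hence

$$0\le\mathbb E\,\chi_{U\cup\{i\}}(Z)=(1-2\nu)^{|F|}\le\xi,\qquad\text{where }\xi=(1-2\nu)^{\alpha N/2}.$$

Fourier inversion gives $|p(z_i,z_{\mathrm{pa}(i)})-\frac12p(z_{\mathrm{pa}(i)})|\le\xi/2$. Divide by $p(z_{\mathrm{pa}(i)})\ge\gamma^{cN}$. For small enough $c$, we have $\xi\gamma^{-cN}\to0$. ∎

**Proof of Theorem 10:** Let $B$ have $f\ge\alpha N/3$ free variables. We decrease $c$ as needed.

(a) Write $\mathsf H$ for entropy under $p$, in bits. Then

$$\mathrm{KL}(p\,\|\,B)\ge\sum_i\mathsf H(Z_i\mid Z_{\mathrm{pa}(i)})-\mathsf H(Z)\ge0.97f-\alpha N/30\ge\alpha N/4.$$

For $z$ drawn from $p$, each free variable uses a table entry of at most $1/2$ with probability at least $0.4$. So, with probability at least $1/4$, at least $f/5$ of them do, and then $B(z)\le2^{-\alpha N/15}$. The intersection of this event with $\mathcal A$ has probability at least $1/4-o(1)$ under $p$, and at most $2^{-\alpha N/30}$ under $B$.

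(b) With frequency tables, $B(z)\le0.6^f\le2^{-\alpha N/5}$ for every $z$. Hence $B(\mathcal A)\to0$. A uniformly chosen row therefore has odd parity with probability at least $2\nu$ under $B$, and exactly $\nu$ under $p$.

Let $sq_0$ choose a row uniformly, choose an odd assignment $\mathbf x$ to its variables uniformly, and ask for $p(\mathbf x)$. Each row has at most $2^8$ odd assignments. By Cauchy–Schwarz, $\mathrm{err}_{sq_0}(B)\ge2^{-16}\nu^2$.

(c) Let $\beta_i$ be the table entry for $Z_i=1$ at the parents' values, and let $\pi_i=p(Z_i=1\mid Z_{<i})$. The net answers $\beta_i$ whenever its answer is defined. For a free variable,

$$\mathbb E(\beta_i-\pi_i)^2=\mathbb E(\beta_i-Z_i)^2-\mathbb E\,\pi_i(1-\pi_i)\ge0.24-\tfrac14\mathsf H(Z_i\mid Z_{<i}),$$

using $h(\pi)\ge4\pi(1-\pi)$. Summing over the free variables and dividing by $N$ gives error at least $0.08\alpha-\alpha/120\ge\alpha/15$.

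(d) Let $\delta$ be the error on a chain distribution. Call step $i$ of $z$ *bad* if the answer at $z_{<i}$ is undefined, or is off by more than $\gamma/2$. Under $p$, some step is bad with probability at most $4N\delta/\gamma^2$.

Define a distribution $B'$ by the chain rule, using the conditional of $p$ at bad steps and that of $B$ elsewhere. Its conditionals lie in $[\gamma/2,1-\gamma/2]$. Bounding the KL divergence at each step by the $\chi^2$ divergence gives $\mathrm{KL}(p\,\|\,B')\le4N\delta/\gamma$, in nats.

Now $B(z)=B'(z)$ whenever $z$ has no bad step. By part (a) and Pinsker's inequality,

$$\tfrac15\le\sum_z\big(p(z)-B(z)\big)_+\le\sqrt{2N\delta/\gamma}+4N\delta/\gamma^2.$$

Hence $\delta\ge c/N$. ∎

## 5 CONCLUSIONS

**Remaining Challenges:** We do not know whether the in-degree must grow like $\log N$ when $\epsilon$ is fixed. In Theorem 6, the degree of the polynomial is exponential in $1/\epsilon$ and the consequent has bounded size. Either restriction may be avoidable. When $p$ is itself a regular BN, a small exact net exists, so Theorem 10 does not exclude a learner that is polynomial in both $N$ and $1/\epsilon$ on all queries.

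Our nets are built only to answer queries. They need not resemble $p$ as joint distributions, and their arcs have no causal meaning. Their guarantees do not cover queries chosen after inspecting the net. We also make no claim that inference in them is tractable.

**Contributions:** For a fixed structure, [GGS97] showed that optimizing performance is harder than optimizing likelihood. We have shown that performance can be exponentially less demanding once the structure may be chosen. For any fixed error, and any distribution over queries with bounded consequents, every sparse Markov network on binary variables can be replaced by a polynomial-size BN on the same variables. For regular distributions, such a BN can be learned in polynomial time. Table 1 collects the bounds.

| Requirement | Distributions | In-degree |
|---|---|---|
| Error $\epsilon$ on a given $sq$, bounded consequents | all sparse | $2^{O(1/\epsilon)}\log N$ [Th 6] |
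| Expected error $\epsilon$ on each query | all regular | $O(\log N+1/\epsilon)$, learnable [Th 8a] |
| The same, with $\Omega(\log(1/\epsilon))$ evidence variables | all regular | $O(\log(N/\epsilon))$, learnable [Th 8b] |
| KL divergence $o(N)$ | some regular | $\Omega(N)$ [Th 10a] |
| Small error on $sq_0$ with frequency tables | some regular | $\Omega(N)$ [Th 10b] |
| Small error on every $sq$ with one net | some regular | $\Omega(N)$ [Th 10c] |

Table 1: In-degree bounds for nets on the original variables, with $\Delta$ and $\gamma$ fixed
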